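# Optimal width and depth for Step-ReLU radial neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ganev, van Laarhoven and Walters proved that radial neural networks with the Step-ReLU activation approximate every asymptotically affine map $\mathbb R^n\to\mathbb R^m$ at width $n+m+1$, and every Lipschitz map on the cube at depth $O(\epsilon^{-n})$. We study how far these bounds can be improved. The optimal width is exactly $\max(n+1,m)$. For maps of smoothness $1\le s\le 2$ with $n>m$, the optimal depth is $\epsilon^{-m-(n-m)/s}$ up to one logarithm, however wide the network is. For functions on the plane we determine the depth up to constants for every $s\ge1$: it is $\epsilon^{-1-1/\min(s,4)}$. In particular, multiplying two numbers takes $\Theta(\epsilon^{-5/4})$ layers. In higher dimensions and for $2<s\le3$, we find the exact depth exponent for strongly convex functions, and we find it within $2/3$ in general. The proofs rest on a normal form: a Step-ReLU network of any width computes a decision list of ellipsoids.

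## 1 Introduction

A radial neural network rescales each feature vector by a function of its norm. Ganev, van Laarhoven and Walters (2021), cited below as GLW, introduced these networks and proved universal approximation theorems for them. All of their constructions use the *Step-ReLU* activation
$$\rho(v)=v\ \text{ if } |v|\ge1,\qquad \rho(v)=0\ \text{ if }|v|<1 .$$
They cover the domain by balls on which the target is almost constant, and spend one layer on each ball. On the cube this takes about $\epsilon^{-n}$ layers, however smooth the target is. It is natural to ask whether smoothness or extra width can reduce this number, and whether their width bound is optimal.

We begin by describing what these networks compute. A Step-ReLU layer sends an ellipsoid of inputs to a single point, and no later layer can separate those inputs again. The output is therefore decided by the *first* ellipsoid that contains the input. Approximation becomes a geometric problem of choosing ellipsoids and putting them in order. The order matters because an ellipsoid has to be accurate only on the part that earlier ones left uncovered. That part can be thin and curved, so it can follow a level set of the target. As a result, approximants with finitely many values can benefit from third and fourth derivatives.

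Our contributions are the following.

- *The optimal width is $\max(n+1,m)$.* This replaces the bound $n+m+1$ for asymptotically affine maps, and no smaller width works (Theorem 2).
- *The depth exponent is $m+(n-m)/s$ for smoothness $1\le s\le2$ and $n>m$.* The lower bound holds at every width. The depth bound of GLW is thus optimal up to a logarithm for Lipschitz maps, and can be improved by a power for smoother ones (Theorem 3).
- *In the plane, exactly four derivatives help.* The optimal depth has order $\epsilon^{-1-1/\min(s,4)}$, and the function $xy$ is a hardest smooth target (Theorem 4).
- *Third derivatives help in high dimension.* Scalar $C^3$ functions need only $O(\epsilon^{-(n+4)/3})$ layers, and quadratic functions need only $O(\epsilon^{-3})$ in every dimension (Theorem 5).

## 2 Related work

**Radial neural networks.** The closest work is GLW. In addition to the results above, they obtain width $\max(n,m)$ on compact domains when $n\ge2$, and they give a lossless compression algorithm. We reuse two of their devices: an extra coordinate that marks inputs already handled, and thin ellipsoids that move single points. Radial activations also appear as isotropic activations (Bird, 2026) and as normalization layers, whose ability to fit finite data sets was studied by Ni et al. (2024). We know of no earlier sharp depth bounds for Step-ReLU networks.

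**Minimal width.** For pointwise ReLU networks, Park et al. (2021) found the same value $\max(n+1,m)$ for density in $L^p(\mathbb R^n,\mathbb R^m)$. Our theorem concerns a different activation and the uniform norm. Its lower bound adapts the unbounded level set argument of Hanin and Sellke (2017) and Johnson (2019).

**Piecewise constant approximation.** Davydov (2012) showed that piecewise constants on convex partitions approximate $C^2$ functions with $O(\epsilon^{-(n+1)/2})$ cells, and that further smoothness does not improve this order; see also Davydov et al. (2019). Our upper bound for $s\le2$ is his two-level subdivision, carried out with ellipsoids. The bounds for $s>2$ use the ordering of the ellipsoids. For smooth scalar functions they beat the convex partition exponent when $n=2$ and when $n\ge6$.

**Other tools.** Decision lists are due to Rivest (1987). Deriving approximation lower bounds from bump functions and VC dimension is standard; see Yarotsky (2017). We strengthen that argument by applying it separately to many level sets, in the spirit of Nechiporuk (1966). Our construction for quadratics uses the linearization of squared distances familiar from power diagrams (Aurenhammer, 1987). The interval count in Lemma 10 is related to the regularity of roots studied by Ghisi and Gobbino (2013), but is proved directly.

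## 3 Radial neural networks and ellipsoid lists

A *Step-ReLU network* of *depth* $L\ge1$ is a composition
$$F=A_{L+1}\circ\rho\circ A_L\circ\cdots\circ\rho\circ A_1,$$
where the maps $A_i:\mathbb R^{n_{i-1}}\to\mathbb R^{n_i}$ are affine, $n_0=n$ and $n_{L+1}=m$. Its *width* is $\max(n_1,\dots,n_L)$. As in the constructions of GLW, the output layer is affine.

An *ellipsoid* is a set $\{x\in\mathbb R^n:|G(x)|<1\}$, where $G$ is an affine map into some Euclidean space. It is *proper* if it is nonempty and bounded. Proper ellipsoids are exactly the sets $\{|W(x-z)|<1\}$ with $W$ an invertible square matrix. They are also exactly the nonempty sets $\{q<0\}$ where $q$ is a quadratic polynomial with positive definite quadratic part.

An *ellipsoid list* of length $L$ consists of ellipsoids $E_1,\dots,E_L$, values $c_1,\dots,c_L\in\mathbb R^m$, and an affine *tail* $T:\mathbb R^n\to\mathbb R^m$. It computes the function
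$$x\longmapsto\begin{cases}c_j&\text{if $j$ is the least index with }x\in E_j,\\ T(x)&\text{if $x$ lies in no }E_j.\end{cases}$$
We omit the tail when the ellipsoids cover the set of interest.

**Proposition 1 (Normal form).**

1. *A Step-ReLU network of depth $L$ and any width computes the same function as some ellipsoid list of length $L$.*
2. *For every list of $L$ proper ellipsoids and every $\eta>0$, some Step-ReLU network of depth $2L$ and width $\max(n+1,m)$ is within $\eta$ of the list on all of $\mathbb R^n$.*

**Example.** List the balls about the origin of radii $\epsilon,2\epsilon,3\epsilon,\dots$ in increasing order, and give each ball its radius as value. This approximates $|x|$ on the cube at depth $O(1/\epsilon)$ in every dimension, although the target varies widely on most of the balls.

## 4 Optimal width

A continuous map $f:\mathbb R^n\to\mathbb R^m$ is *asymptotically affine* if $f(x)-T(x)\to0$ as $|x|\to\infty$ for some affine map $T$.

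**Theorem 2 (Optimal width).** *Step-ReLU networks of width at most $w$ approximate every asymptotically affine map $\mathbb R^n\to\mathbb R^m$ uniformly on $\mathbb R^n$ if and only if $w\ge\max(n+1,m)$.*

GLW reserve $m$ coordinates for output values. These can be saved because the inputs already handled occupy only finitely many points. The remaining inputs can be placed in a hyperplane, and the finitely many points can then be moved to their targets without touching it. Proofs of Proposition 1 and Theorem 2 are in Appendix B.

## 5 Optimal depth

Let $\mathcal D(f,\epsilon)$ be the least depth of a Step-ReLU network $F$, of any width, with $|F-f|\le\epsilon$ on $[0,1]^n$.

For $s\ge1$, write $s=j+\alpha$ with $j$ an integer and $0<\alpha\le1$. Let $\mathcal H^s_{n,m}$ consist of the maps $\mathbb R^n\to\mathbb R^m$ whose partial derivatives of orders $0,\dots,j$ are bounded by $1$, with those of order $j$ being $\alpha$-Hölder with constant $1$. The case $s=1$ is the Lipschitz case. Set
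$$\mathcal D^s_{n,m}(\epsilon)=\sup_{f\in\mathcal H^s_{n,m}}\mathcal D(f,\epsilon),\qquad \beta=m+\frac{n-m}{s}.$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants independent of $\epsilon$, which is assumed small. Every upper bound below is attained at width $\max(n+1,m)$.

### 5.1 Bounds in all dimensions

**Theorem 3 (Optimal depth).** *Let $s\ge1$.*

1. *If $n\le m$, then $\mathcal D^s_{n,m}(\epsilon)\asymp\epsilon^{-n}$.*
2. *If $n>m$, then $\mathcal D^s_{n,m}(\epsilon)\gtrsim\epsilon^{-\beta}/\log(1/\epsilon)$. The logarithm can be omitted when $n=m+1$.*
3. *If $n>m$ and $s\le2$, then $\mathcal D^s_{n,m}(\epsilon)\lesssim\epsilon^{-\beta}$.*

The usual counting argument gives only the exponent $n/s$. The larger exponent $\beta$ arises because each layer carries a single output value. Layers used near one level set are of no use near another, so each of about $\epsilon^{-m}$ level sets needs its own description.

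### 5.2 Functions on the plane

**Theorem 4 (Saturation at four derivatives).** *For every $s\ge1$,*
$$\mathcal D^s_{2,1}(\epsilon)\asymp\epsilon^{-1-1/\min(s,4)}.$$
*Moreover, $f(x,y)=xy$ satisfies $\mathcal D(f,\epsilon)\asymp\epsilon^{-5/4}$.*

Here is the idea. Where a smooth level curve has nonzero curvature, a small ellipse can match it to third order while staying on one side of it. Such an ellipse follows the curve within $\epsilon$ for a length of about $\epsilon^{1/4}$. We list these ellipses by increasing value where the level curves bend one way, and by decreasing value where they bend the other way. The main work is to show that inflection points and critical points cost only a constant factor. In the other direction, the level curves of $xy$ are hyperbolas, and no ellipse matches a hyperbola to fourth order.

### 5.3 Third derivatives in higher dimensions

**Theorem 5.** *Let $n>m$ and $2<s\le3$.*

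1. *Every polynomial map $p:\mathbb R^n\to\mathbb R^m$ of degree at most two satisfies $\mathcal D(p,\epsilon)\lesssim\epsilon^{-m-2}$.*
2. *We have $\mathcal D^s_{n,m}(\epsilon)\lesssim\epsilon^{-\beta-(2-4/s)}$.*
3. *Let $m=1$, and let $\mathcal C_\mu$ consist of the $f\in\mathcal H^s_{n,1}$ whose Hessian is at least $\mu I$ on the cube. For each sufficiently small fixed $\mu>0$,*
$$\frac{\epsilon^{-\beta}}{\log(1/\epsilon)}\lesssim\sup_{f\in\mathcal C_\mu}\mathcal D(f,\epsilon)\lesssim\epsilon^{-\beta}.$$

The exponent in part 2 exceeds the lower bound by at most $2/3$, whatever the dimension. For fixed $m$, the optimal exponent is therefore $n/s+O(1)$ throughout $1\le s\le3$. Theorems 3–5 are proved in Appendices C–E.

## 6 Conclusions and Discussion

For Step-ReLU networks, width $\max(n+1,m)$ is necessary and sufficient for approximating asymptotically affine maps. In every case where we have determined the depth exponent, that width already attains it. The depth savings over the construction of GLW come from the shapes of the ellipsoids and from their order.

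The results have three limitations. First, a logarithmic gap remains when $n-m\ge2$. Second, for $n\ge3$, $n>m$ and $s>2$, we have not determined the exact exponent for the full Hölder ball. In particular, we do not know whether the exponent for infinitely smooth scalar functions grows with $n$. Third, the normal form is specific to Step-ReLU, so our lower bounds make no claim about other radial activations.

## Appendix A. Organization of the appendices

Appendix B proves the normal form and the width theorem. Appendix C proves all the lower bounds in Theorems 3–5. Appendix D proves the upper bounds in Theorems 3 and 5, and Appendix E proves the upper bound in Theorem 4.

We write $B_r(z)$ for the open ball of radius $r$ about $z$, and $B_r=B_r(0)$. To prove a depth upper bound, it suffices to give a list of proper ellipsoids of the stated length with error $O(\epsilon)$ on the cube. One then applies Proposition 1(2) and rescales $\epsilon$.

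## Appendix B. Normal form and width proofs

### B.1 Proof of Proposition 1

**Part 1.** Put $G_j=A_j\circ\cdots\circ A_1$ and $E_j=\{|G_j|<1\}$. If $x\notin E_1\cup\dots\cup E_{j-1}$, the first $j-1$ activations act as the identity, so the $j$-th activation receives $G_j(x)$. If also $x\in E_j$, it returns $0$, and the output is a constant $c_j$ independent of $x$. If $x$ lies in no $E_j$, the output is $T(x):=G_{L+1}(x)$.

**Part 2.** Let $\{|W(v-d)|<1\}$ be a proper ellipsoid and put $U(v)=W(v-d)$. The map $U^{-1}\circ\rho\circ U$ sends the ellipsoid to its center $d$ and fixes every other point. We call this map a *collapse*. It costs one hidden layer.

Let $w=\max(n+1,m)\ge2$. Pad the values and the tail with zeros so that they lie in $\mathbb R^w$; the output layer will project back to $\mathbb R^m$. Since $n<w$, the image of $T$ lies in an affine hyperplane $H$. Let $\nu$ be a unit normal of $H$. Choose open balls $V_j\subseteq B_\eta(c_j)$ whose closures miss $H$. Put $h_j=4^{-j}$ if $V_j$ is on the side of $H$ to which $\nu$ points, and $h_j=-4^{-j}$ otherwise.

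*First stage.* Write $E_j=\{|W_j(x-z_j)|<1\}$ and embed the input as $(x,0)\in\mathbb R^{n+1}$. For $j=1,\dots,L$, collapse
$$\Big\{(x,t):\ \tfrac34|W_j(x-z_j)|^2+\frac{(t-h_j)^2}{4h_j^2}<1\Big\}.$$
This ellipsoid meets $\{t=0\}$ exactly in $E_j\times\{0\}$. It lies in $\{|t|<3|h_j|\}$, so it misses the earlier centers $(z_i,h_i)$. After this stage, an input whose first ellipsoid is $E_j$ is at $(z_j,h_j)$. An input in no ellipsoid is still at $(x,0)$.

*Second stage.* Choose $\tau>0$ smaller than the distance from $H$ to every $V_j$, and apply the affine map $(x,t)\mapsto T(x)+\tau t\nu$. Inputs in no ellipsoid go to $T(x)\in H$. The centers go to points $p_1,\dots,p_L$ at distinct heights over $H$. Each $p_j$ is on the same side as $V_j$, and is closer to $H$ than every $V_i$.

We now move $p_j$ to a point $d_j\in V_j$, for $j=1,\dots,L$ in turn. At step $j$, the other occupied points outside $H$ are $d_1,\dots,d_{j-1},p_{j+1},\dots,p_L$, and none of them equals $p_j$. Since $w\ge2$, we can choose $d_j\in V_j$ off all the lines joining $p_j$ to these points. The segment from $p_j$ to $2d_j-p_j$ then misses these points. It also misses $H$, because the distance to $H$ increases along it. A sufficiently thin proper ellipsoid centered at $d_j$ therefore contains $p_j$ and misses both $H$ and the other occupied points. Collapse it.

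After these $2L$ collapses, each input is sent either to $T(x)$ or to the appropriate $d_j$, and $|d_j-c_j|<\eta$. ∎

### B.2 Proof of Theorem 2

**Sufficiency.** Choose a compact set outside which $|f-T|<\epsilon/2$. Cover it by finitely many balls, on each of which $f$ is within $\epsilon/2$ of its value at the center. These balls and values, with tail $T$, form a list within $\epsilon/2$ of $f$ on $\mathbb R^n$. Apply Proposition 1(2) with $\eta=\epsilon/2$.

**Necessity.** Take a continuous, compactly supported $f$ whose image contains $0,e_1,\dots,e_m$. If a network $F$ has width less than $m$, its image lies in an affine hyperplane. Hyperplanes cannot come arbitrarily close to all of these $m+1$ points at once, so the error is bounded below.

Now let $F$ have width at most $n$, and suppose $\sup|F-f|<\infty$. Use the maps $G_j$ from Section B.1, with $G_0=\mathrm{id}$. If $G_1,\dots,G_{L+1}$ were all injective, then all the $E_j$ would be bounded. Then $F$ would equal $G_{L+1}$ outside a bounded set, and so would be unbounded. Hence there is a least $i\le L+1$ for which $G_i$ is not injective. The sets $E_1,\dots,E_{i-1}$ are bounded, and $G_{i-1}$ is bijective because $n_{i-1}\le n$.

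Fix $x$, and let $v$ be the vector that $A_i$ receives on input $x$. Put $x'=G_{i-1}^{-1}(v)$, and take $\xi\ne0$ in the kernel of the linear part of $G_i$. For large $t$, the point $x'+t\xi$ lies outside $E_1,\dots,E_{i-1}$ and outside the support of $f$. On this input, $A_i$ returns $G_i(x'+t\xi)=A_i(v)$. Thus $F(x'+t\xi)=F(x)$, which gives $|f(x)|\le2\sup|F-f|$. Taking $x$ with $f(x)=e_1$ shows that the error is at least $1/2$. ∎

## Appendix C. Depth lower bounds

### C.1 The case $n\le m$

Take $f(x)=(x_1^2,\dots,x_n^2,0,\dots,0)$. After multiplication by a smooth cutoff equal to $1$ near the cube and by a constant, it lies in $\mathcal H^s_{n,m}$. Consider a list of length $L$ within $\epsilon$ of $f$.

On $[\frac12,1]^n$ we have $|f(x)-f(x')|\ge|x-x'|$. Each value $c_j$ is therefore accurate on a subset of volume $O(\epsilon^n)$. The first coordinate of $f-T$ is a monic quadratic in $x_1$, so the tail is accurate on a subset of volume $O(\sqrt\epsilon)$. Hence $L\gtrsim\epsilon^{-n}$. ∎

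### C.2 Removing the tail

**Lemma 6.** *Suppose $|f|\le R$ on the cube and $\epsilon\le1$. Some list of at most $\mathcal D(f,\epsilon)+C_{R,m}\,\epsilon^{-m}$ ellipsoids covers the cube and is within $2\epsilon$ of $f$ there.*

*Proof.* Take the list given by Proposition 1(1). Where its tail is used on the cube, $|T|\le R+1$. Cover the closed ball of radius $R+1$ in $\mathbb R^m$ by $O(\epsilon^{-m})$ balls $B_\epsilon(c)$. For each of them, append the ellipsoid $\{|T(x)-c|<\epsilon\}$ with value $c$. ∎

### C.3 The lower bounds in Theorems 3(2) and 5(3)

We use the following fact (Dudley, 1978; Sauer, 1972). As $q$ ranges over a $d$-dimensional vector space of real functions, the sets $\{q<0\}$ cut out at most $(M+1)^d$ subsets of any $M$-point set. For ellipsoids in $\mathbb R^n$ we may take $d=\binom{n+2}2$.

**Targets.** Put $k=n-m$, $\delta=\epsilon^{1/s}$ and $\gamma=1/(2\sqrt n)$, and write $u=(x_{m+1},\dots,x_n)$. Let $Z=\delta\mathbb Z^k\cap[0,\gamma]^k$ and $M=|Z|\asymp\delta^{-k}$. Fix a smooth $\phi$ supported in $B_{1/2}\subset\mathbb R^k$ with $\phi(0)=1$. For $\sigma\in\{0,1\}^Z$, set
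$$g_\sigma(u)=5\epsilon\sum_{z\in Z}\sigma_z\,\phi\Big(\frac{u-z}\delta\Big),\qquad f_\sigma(x)=\big(|x|^2+g_\sigma(u),\,x_2,\dots,x_m\big).$$
The derivatives of $g_\sigma$ of order $j$ are $O(\delta^{s-j})$. So, after a fixed cutoff and multiplication by a constant $a>0$, every $f_\sigma$ lies in $\mathcal H^s_{n,m}$. If $m=1$ and $s>2$, the Hessian of $g_\sigma$ tends uniformly to $0$, so these functions also lie in $\mathcal C_\mu$ for every $\mu\le a$. It therefore suffices to bound $L=\max_\sigma\mathcal D(f_\sigma,\epsilon)$ from below.

**Test points.** Let $\Theta=10\epsilon\,\mathbb Z^m\cap\big([\frac12,1]\times[0,\gamma]^{m-1}\big)$, so that $|\Theta|\asymp\epsilon^{-m}$. For $t\in\Theta$ and $z\in Z$, let $x(t,z)$ be the point of the cube with
$$|x|^2=t_1,\qquad (x_2,\dots,x_m)=(t_2,\dots,t_m),\qquad u=z.$$
It exists because $x_2^2+\dots+x_n^2\le\frac14$. At this point, $f_\sigma=t+5\epsilon\sigma_ze_1$. Two such values are at least $5\epsilon$ apart unless they have the same $t$ and the same bit $\sigma_z$.

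For each $\sigma$, Lemma 6 gives a list with error $2\epsilon$ and length at most $L'=L+O(\epsilon^{-m})$. By the separation just noted, all test points with the same first ellipsoid have the same $t$ and the same bit. Hence there is a $t$ for which the $M$ points $x(t,z)$ have at most $\ell=\lfloor L'/|\Theta|\rfloor$ distinct first ellipsoids. Keep only those ellipsoids, in their original order. This does not change the first ellipsoid of any of these $M$ points.

**Counting.** The vector $\sigma$ is determined by $t$, by the subsets of these $M$ points cut out by the retained ellipsoids, and by one bit for each retained ellipsoid. Padding with empty sets if necessary, we obtain
$$2^M\le|\Theta|\,\big(2(M+1)^d\big)^\ell .$$
Since $\log|\Theta|\lesssim\log M$, this gives $\ell\gtrsim M/\log M$. Thus $L'\gtrsim\epsilon^{-m}M/\log M\asymp\epsilon^{-\beta}/\log(1/\epsilon)$. As $\beta>m$, the same bound holds for $L$.

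**The case $k=1$.** Take $\sigma$ alternating. For fixed $t$, the points $x(t,z)$ lie in order along a circular arc. Consecutive points have different first ellipsoids, and the earlier of the two contains exactly one of the points. Its defining quadratic therefore has a zero on the closed arc between them, and does not vanish on the whole circle. Such a quadratic has at most four zeros on the circle, and each zero lies on at most two of these arcs. So $8\ell\ge M-1$, and $L\gtrsim\epsilon^{-\beta}$. ∎

### C.4 The lower bound in Theorem 4

For $s\le4$, the bound on $\mathcal D^s_{2,1}$ is Theorem 3(2). It remains to prove that $\mathcal D(xy,\epsilon)\gtrsim\epsilon^{-5/4}$. After a cutoff and rescaling, this also handles $s>4$.

Take the list given by Lemma 6. Write each nonempty ellipsoid as $\{q<0\}$, where
$$q=a_1x^2+2a_2xy+a_3y^2+a_4x+a_5y+a_6,\qquad\max_i|a_i|=1 .$$
The quadratic part is positive semidefinite, so $2|a_2|\le a_1+a_3$. For $t\in[\frac14,\frac38]$, consider the quartic
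$$P(x)=x^2q(x,t/x)=a_1x^4+a_4x^3+(2a_2t+a_6)x^2+a_5t\,x+a_3t^2 .$$
Suppose its coefficients have absolute value at most $\lambda$. Then $a_1,a_3,a_4,a_5$ are $O(\lambda)$. By semidefiniteness so is $a_2$, and then so is $a_6$. Hence the largest coefficient of $P$ is bounded below by an absolute constant.

Suppose $|P|\lesssim\epsilon$ on a subset of $[\frac12,1]$ of measure $h>0$. That subset contains five points at mutual distances at least $h/5$. Lagrange interpolation at these points bounds all the coefficients of $P$ by $O(\epsilon h^{-4})$. Consequently
$$h\lesssim\epsilon^{1/4}.\tag{1}$$

For each $x\in[\frac12,1]$, the points $(x,t/x)$ and $(x,(t+5\epsilon)/x)$ lie in the square and have different first ellipsoids. The earlier of these contains exactly one of the two points, and its value lies in $[t-2\epsilon,t+7\epsilon]$. Its quadratic $q$ vanishes somewhere on the segment between the points, so $|P(x)|\lesssim\epsilon$. By (1), the number of ellipsoids with value in $[t-2\epsilon,t+7\epsilon]$ is $\gtrsim\epsilon^{-1/4}$.

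Summing over $t\in10\epsilon\mathbb Z\cap[\frac14,\frac38]$ shows that the list has length $\gtrsim\epsilon^{-5/4}$. Lemma 6 added only $O(1/\epsilon)$ entries, so the same bound holds for the depth. ∎

## Appendix D. Depth upper bounds in all dimensions

### D.1 Plates, and the upper bounds in Theorem 3

Covering the cube by balls of radius $\epsilon$, as in GLW, gives $O(\epsilon^{-n})$ ellipsoids. This settles the cases $n\le m$ and $s=1$. For the other cases we use flattened ellipsoids.

**Lemma 7.** *Suppose $\|Df\|\lesssim1$ and $0<\theta\le r\le1$. The cube is covered by $O(r^{-n}(r/\theta)^m)$ plates*
$$\Pi=\Big\{x:\frac{|x-z|^2}{r^2}+\frac{|J(x-z)|^2}{\theta^2}<1\Big\},$$
*where $J=Df(z_0)$ for some $z_0$ with $|z-z_0|\le r$.*

*Proof.* Cut the cube into $O(r^{-n})$ subcubes of diameter at most $r/2$. In each, pick a point $z_0$ and put $J=Df(z_0)$. The image of the subcube under $J$ has diameter $O(r)$. So there are $O((r/\theta)^m)$ points $z$ in the subcube whose images form a $\theta/2$-net of that image. The corresponding plates cover the subcube. ∎

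For $1<s\le2$, take $r=\epsilon^{1/s}$ and $\theta=\epsilon$. On each plate,
$$|f(x)-f(z)|\le|J(x-z)|+O(r^s)\lesssim\epsilon .$$
There are $O(\epsilon^{-\beta})$ plates. Listing them in any order, with values $f(z)$, completes the proof of Theorem 3. ∎

We record a rescaling for later use. Suppose that $\theta=r^2$ and also $\|D^2f\|\lesssim1$. Write a plate as $\Pi=z+\Lambda B_1$ with $\Lambda$ linear and invertible. Then $\|\Lambda\|\le r$ and $\|J\Lambda\|\le r^2$, and moreover $\|Df(z)-J\|\lesssim r$. The function
$$g(v)=r^{-2}\big(f(z+\Lambda v)-f(z)\big)\tag{2}$$
therefore satisfies
$$g(0)=0,\qquad\|Dg(0)\|\lesssim1,\qquad\|D^jg\|_\infty\lesssim r^{j-2}\|D^jf\|_\infty\quad(j\ge2).\tag{3}$$

### D.2 Proof of Theorem 5, parts 1 and 2

Call a list *$\eta$-sound* for $f$ if it is within $\eta$ of $f$ on the entire union of its ellipsoids. A concatenation of $\eta$-sound lists is $\eta$-sound, because each point receives the value assigned by the first constituent list that covers it.

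**Lemma 8.** *Let $p:\mathbb R^n\to\mathbb R^m$ have degree at most two and coefficients $O(1)$, and let $0<\eta\le1$. There is a $2\eta$-sound list for $p$ consisting of $O(\eta^{-m-2})$ proper ellipsoids, whose union contains $B_1$ and is contained in $B_2$.*

*Proof.* Let $\mathcal N\subseteq p(B_2)$ be an $\eta$-net of $p(B_2)$ with $O(\eta^{-m})$ points. Choose a constant $K\ge1$ such that
$$\big||c|^2-2\langle c,p(v)\rangle\big|\le K(1+|v|^2)\qquad\text{for all }c\in\mathcal N,\ v\in\mathbb R^n.$$
Define the quadratic polynomials
$$q_c(v)=3K|v|^2+|c|^2-2\langle c,p(v)\rangle .$$
They satisfy $2K|v|^2-K\le q_c(v)\le4K|v|^2+K$.

Take all nonempty sets $\{q_c<t\}$ with $c\in\mathcal N$, $t\in\eta^2\mathbb Z$ and $t\le6K$. Give $\{q_c<t\}$ the value $c$, and list these sets by increasing $t$, breaking ties arbitrarily. The lower bound on $q_c$ shows that they are proper ellipsoids inside $B_2$. It also shows that only thresholds $t>-K$ occur, so there are $O(\eta^{-m-2})$ sets. The largest threshold is at least $5K$, so they cover $B_1$.

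Suppose $\{q_c<t\}$ is the first set containing $v$. Then for every $c'\in\mathcal N$,
$$q_{c'}(v)\ge t-\eta^2>q_c(v)-\eta^2 .$$
Choose $c'$ within $\eta$ of $p(v)$. Since $q_c-q_{c'}=|p-c|^2-|p-c'|^2$, we get $|p(v)-c|^2<2\eta^2$. ∎

Part 1 follows by an affine change of variables that places the cube inside $B_1$.

For part 2, take $r=\epsilon^{1/s}$, $\theta=r^2$ and $\eta=r^{s-2}$. Lemma 7 gives $O(r^{-n-m})$ plates. For each plate, the function $g$ in (2) is within $O(\eta)$ of its quadratic Taylor polynomial on $B_2$. By (3), that polynomial has bounded coefficients. Lemma 8 therefore gives an $O(\eta)$-sound list for $g$ covering $B_1$.

Undoing (2) gives a list that covers the plate and is $O(r^2\eta)=O(\epsilon)$-sound for $f$. Concatenate these lists. The total length is
$$O\big(r^{-n-m}\,r^{-(s-2)(m+2)}\big)=O\big(\epsilon^{-\beta-(2-4/s)}\big).\qquad∎$$

### D.3 The upper bound in Theorem 5(3)

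Put $\delta=\epsilon^{1/s}$. For $z$ in the cube, write $h=x-z$ and $\ell=\langle\nabla f(z),h\rangle$. Let $P_z$ be the quadratic Taylor polynomial of $f$ at $z$, so that $|f(x)-P_z(x)|\le C_0|h|^s$. Set
$$A=16C_0\mu^{-2}\delta^{s-4},\qquad E_z=\{x:P_z(x)+A\ell^2<f(z)+K\epsilon\},$$
where $K$ is a constant chosen below. Since the Hessian at $z$ is positive definite, $E_z$ is a proper ellipsoid. It has two properties.

*(i) If $|h|\le\delta$ and $|f(x)-f(z)|\le\epsilon$, then $x\in E_z$.* In this case $|\ell|\lesssim\epsilon+\delta^2\lesssim\delta^2$, so $A\ell^2\lesssim\epsilon$. Also $P_z(x)\le f(z)+(1+C_0)\epsilon$. We fix $K$ large enough for the claim to follow.

*(ii) On $E_z$ we have $f\le f(z)+O(\epsilon)$.* On $E_z$ we have $\ell+\frac\mu2|h|^2<K\epsilon$. If $|h|^2\le4K\epsilon/\mu$, then $|h|^s\lesssim\epsilon$. Otherwise $|\ell|\ge\frac\mu4|h|^2$, and
$$C_0|h|^s\le C_0\big(\delta^s+\delta^{s-4}|h|^4\big)\le C_0\epsilon+A\ell^2 .$$
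In both cases $f(x)\le P_z(x)+A\ell^2+O(\epsilon)\le f(z)+O(\epsilon)$.

Now cut the cube into $O(\delta^{-n})$ subcubes of diameter at most $\delta$. In each, choose $O(\delta/\epsilon)$ points $z$ whose values $f(z)$ form an $\epsilon$-net of the range of $f$ on that subcube. List the resulting $O(\epsilon^{-\beta})$ pairs $(E_z,f(z))$ by increasing value.

By (i), every $x$ in the cube lies in an ellipsoid of value at most $f(x)+\epsilon$. So its first ellipsoid has value at most $f(x)+\epsilon$. By (ii), that value is at least $f(x)-O(\epsilon)$. ∎

## Appendix E. The upper bound in the plane

In this appendix, an *ellipse* is a proper ellipsoid in $\mathbb R^2$.

### E.1 Reduction to a covering problem

For a smooth function $f$ on $\mathbb R^2$, put
$$\Delta=f_{xx}f_y^2-2f_{xy}f_xf_y+f_{yy}f_x^2 .$$
The sign of $\Delta$ records which way the level curves bend. We say that an ellipse $E$ *serves* a point $p\in E$ *at accuracy* $\epsilon$ if one of the following holds:

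- $(0)$ the oscillation of $f$ on $E$ is at most $\epsilon$;
- $(+)$ $\Delta>0$ and $f\le f(p)+\epsilon$ throughout $E$;
- $(-)$ $\Delta<0$ and $f\ge f(p)-\epsilon$ throughout $E$.

This notion is invariant under invertible affine changes of variables, which multiply $\Delta$ by a positive constant. It is also invariant under $f\mapsto\lambda f+c$ with $\lambda\neq0$, provided $\epsilon$ is replaced by $|\lambda|\epsilon$.

**Lemma 9.** *Suppose every point of a set $S$ is served at accuracy $\epsilon$ by one of $N$ ellipses. Then some list of at most $N$ ellipses is within $\epsilon$ of $f$ on $S$.*

*Proof.* List the ellipses in three groups:

1. those on which $f$ oscillates by at most $\epsilon$, each with any value that $f$ takes on it;
2. the remaining ones on which $\Delta>0$, with value $\sup_Ef$, by increasing value;
3. the remaining ones on which $\Delta<0$, with value $\inf_Ef$, by decreasing value.

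Points covered by the first group receive accurate values. Any other $p\in S$ is served through $(+)$ or $(-)$.

In case $(+)$, the first ellipse containing $p$ is in the second group. Its value is at least $f(p)$. It is also at most the value of the serving ellipse, which is at most $f(p)+\epsilon$. In case $(-)$, we have $\Delta(p)<0$, so no ellipse of the second group contains $p$. The symmetric argument then applies to the third group. ∎

### E.2 Near a regular point

**Lemma 10.** *For every $K$ there is an $r_0>0$ with the following property. Let $f$ be smooth, with $|\nabla f(0)|=1$ and with derivatives of orders $1$ to $4$ bounded by $K$ on $B_1$. For $0<\epsilon\le1$, all points of $B_{r_0}$ are served at accuracy $\epsilon$ by $O_K(\epsilon^{-5/4})$ ellipses.*

*Proof.* It suffices to treat small $\epsilon$ and to reach accuracy $O_K(\epsilon)$. We may assume $f(0)=0$ and $\nabla f(0)=(0,1)$.

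By the implicit function theorem, there are $b=b(K)>0$ and a function $G$ on $(-3b,3b)^2$ with $f(x,G(x,t))=t$. Its derivatives up to order four are $O_K(1)$, and $G_t\asymp1$. Differentiating twice gives
$$G_{xx}=-\Delta/f_y^3 .\tag{4}$$
The points $(x,G(x,t))$ with $|x|,|t|\le b$ include a ball $B_{r_0}$, where $r_0$ depends only on $K$. They are covered by the $O(1/\epsilon)$ strips
$$S_t=\{(x,G(x,t')):|x|\le b,\ |t'-t|\le\epsilon\},\qquad t\in\epsilon\mathbb Z,\quad |t|\le b .$$
We fix $t$ and serve $S_t$ with $O(\epsilon^{-1/4})$ ellipses. Write $g=G(\cdot,t)$.

**Step 1: subdivision.** For an interval with center $x_0$ and length $\ell$, put $\kappa=|g''(x_0)|$ and $\lambda=|g'''(x_0)|$. Bisect $[-b,b]$ repeatedly, stopping at an interval as soon as
$$\ell^4\le\epsilon\qquad\text{and}\qquad\big(\lambda\ell^3\le\epsilon\ \text{ or }\ \lambda^2\ell^4\le\kappa\epsilon\big).\tag{5}$$
The process ends because $\lambda$ is bounded. We claim that it produces $O(\epsilon^{-1/4})$ intervals.

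It is enough to count the intervals that are bisected. There are $O(\epsilon^{-1/4})$ of these with $\ell^4>\epsilon$. Now fix a length $\ell$ with $\zeta:=\ell^4/\epsilon\le1$. The centers of the bisected intervals of this length are $\ell$-separated, and at each of them
$$\zeta|g'''|>\ell,\qquad|g''|<\zeta|g'''|^2 .\tag{6}$$

Around each such center $x$, place an interval $I_x$ of radius $c_1|g'''(x)|$. Since $g'''$ and $g''''$ are bounded, we can choose $c_1=c_1(K)>0$ so that the triple $3I_x$ lies in $(-3b,3b)$, and so that on it $|g'''|$ stays within a factor $2$ of $|g'''(x)|$. By the Vitali covering lemma, there are disjoint intervals $I_{x_i}$ whose triples contain all the centers. Put $\lambda_i=|g'''(x_i)|$. Disjointness gives $\sum_i\lambda_i\lesssim1$.

On $3I_{x_i}$, the function $g''$ is monotone, with slope at least $\lambda_i/2$ in absolute value. By (6), the centers in $3I_{x_i}$ satisfy $|g''|<4\zeta\lambda_i^2$. They therefore lie in an interval of length $16\zeta\lambda_i$. Using (6) again, their number is at most
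$$1+16\zeta\lambda_i/\ell\le17\zeta\lambda_i/\ell .$$
Summing over $i$ gives $O(\zeta/\ell)=O(\ell^3/\epsilon)$ bisected intervals of length $\ell$. The geometric sum over the lengths $\ell\le\epsilon^{1/4}$ is $O(\epsilon^{-1/4})$, as claimed.

It remains to serve the part of $S_t$ over each final interval by a single ellipse. Let $c\in(0,1)$ be a small constant depending only on $K$, to be fixed in Step 3.

**Step 2: flat intervals.** Suppose $\kappa\ell^2\le c^{-4}\epsilon$. Either alternative in (5) then gives $\lambda\ell^3\lesssim\epsilon$. So for $|x-x_0|\le\ell$, the function $g$ is within $O(\epsilon)$ of its tangent line $g_0$ at $x_0$. For a large constant $C$, the ellipse
$$\frac{(x-x_0)^2}{\ell^2}+\frac{(y-g_0(x))^2}{C^2\epsilon^2}<1$$
contains the part of $S_t$ over the interval. The oscillation of $f$ on it is $O(\epsilon)$, so it serves that part through $(0)$.

**Step 3: curved intervals.** Suppose $\kappa\ell^2>c^{-4}\epsilon$. By the symmetry $(y,f)\mapsto(-y,-f)$, we may assume $g''(x_0)=\kappa>0$. In this step, implied constants do not depend on $c$.

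Since $\epsilon/\ell^2<\kappa$, either alternative in (5) gives $\lambda^2\ell^4\le\kappa\epsilon$. Put $a=c\,\ell^2\sqrt{\kappa/\epsilon}$ and $\theta=\ell/a$. Then
$$\lambda a\le c\kappa,\qquad a^2\le c^2\kappa,\qquad\theta<c,\qquad\epsilon=c^2\kappa a^2\theta^4 .\tag{7}$$
Introduce affine coordinates by $x=x_0+aX$ and $y=g_0(x)+\kappa a^2Y$, where $g_0$ is again the tangent line at $x_0$. By (7), for $|X|\le2$ the graph of $g$ becomes
$$Y=\Gamma(X)=\tfrac12X^2+\tfrac\omega6X^3+O(c^2X^4),\qquad|\omega|\le c .$$
Define
$$Q(X,Y)=\big(X+\tfrac\omega3Y\big)^2+(Y-1)^2-1 .$$
The ellipse $\{Q<0\}$ contains $(0,1)$ and lies in $\{|X|<2,\ 0<Y<2\}$. When we substitute $Y=\Gamma(X)$, the terms of degree two and three cancel:
$$Q(X,\Gamma(X))=\big(\tfrac14+O(c)\big)X^4\qquad(|X|\le2).$$
For small $c$, this lies between $0$ and $X^4$. The ellipse $\{Q<0\}$ therefore misses the graph. Being connected, it lies above the graph.

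Let $E=\{(X,Y):Q(X,Y+2\theta^4)<0\}$ be this ellipse shifted slightly downward. On $E$ we have $|x-x_0|\le2a\lesssim c$ and $|y-g(x)|\lesssim\kappa a^2\lesssim c^2$. So for small $c$, the ellipse $E$ lies in the region parametrized by $G$, and $|f-t|\lesssim\kappa a^2$ on it. We check three properties.

*$E$ contains the part of $S_t$ over the interval.* At such a point, $|X|\le\theta/2$. By (7), $|Y-\Gamma(X)|\lesssim c^2\theta^4$. For small $c$, it follows that $Y+2\theta^4-\Gamma(X)$ lies in $[\theta^4,3\theta^4]$. Since $\theta<c$, and $\partial_YQ\le-1$ in a fixed neighborhood of the origin, we get
$$Q(X,Y+2\theta^4)\le X^4-\theta^4<0.$$

*$f\ge t-O(\epsilon/c^2)$ on $E$.* Indeed, on $E$ we have $y>g(x)-2\theta^4\kappa a^2=g(x)-2\epsilon/c^2$.

*$\Delta<0$ on $E$.* For $(x,y)\in E$, Taylor's theorem and (7) give
$$|G_{xx}(x,f(x,y))-\kappa|\lesssim\lambda a+a^2+\kappa a^2\lesssim c\kappa .$$
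For small $c$ this forces $G_{xx}>0$, and (4) gives $\Delta<0$.

With $c$ now fixed, $E$ serves the required points through $(-)$ at accuracy $O_K(\epsilon)$. ∎

### E.3 Critical points

**Lemma 11.** *Let $g$ be smooth on $\mathbb R^2$, with $|\nabla g(0)|\le K$ and with derivatives of orders $2$, $3$ and $4$ bounded by $K$. For $0<\eta\le1$, all points of $B_1$ are served at accuracy $O_K(\eta)$ by $O_K(\eta^{-5/4})$ ellipses.*

*Proof.* The set of points of $B_1$ with $|\nabla g|<\sqrt\eta$ can be covered by $O(1/\eta)$ discs of radius $\sqrt\eta$ centered in that set. The oscillation of $g$ on each disc is $O(\eta)$.

At any other point $p\in B_1$, put $\gamma=|\nabla g(p)|$, so that $\sqrt\eta\le\gamma\lesssim1$. The function $v\mapsto\gamma^{-2}g(p+\gamma v)$ satisfies the hypotheses of Lemma 10, with a constant depending only on $K$. Apply that lemma at accuracy $\eta/\gamma^2$. It shows that $B_{r_0\gamma}(p)$ is served at accuracy $\eta$ by $O(\gamma^{5/2}\eta^{-5/4})$ ellipses.

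By the Vitali covering lemma, there are disjoint balls $B_{r_0\gamma_i/5}(p_i)$ whose fivefold dilates cover all these points. Comparing areas gives $\sum_i\gamma_i^2\lesssim1$. Since $\gamma_i\lesssim1$, also $\sum_i\gamma_i^{5/2}\lesssim1$, and the bound follows. ∎

### E.4 Proof of the upper bound in Theorem 4

The range $s\le2$ is covered by Theorem 3(3). The range $s>4$ and the function $xy$ both reduce to $s=4$. So let $2<s\le4$, let $f\in\mathcal H^s_{2,1}$, and put $\delta=\epsilon^{1/s}$.

Convolve $f$ at scale $\delta$ with a smooth, compactly supported kernel that has integral one and vanishing moments of orders one to three. By Taylor's theorem, the resulting smooth function $\tilde f$ satisfies
$$\|f-\tilde f\|_\infty\lesssim\epsilon,\qquad\|D^j\tilde f\|_\infty\lesssim\max(1,\delta^{s-j})\quad(1\le j\le4).$$

Apply Lemma 7 to $\tilde f$ with $r=\delta^{(4-s)/2}$ and $\theta=r^2$. This gives $O(r^{-3})$ plates. We have $r\le1$, $r\delta^{s-3}\le1$ and $r^2\delta^{s-4}=1$. So by (3), each rescaled function (2) satisfies the hypotheses of Lemma 11 with $K=O(1)$.

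Apply Lemma 11 with $\eta=\epsilon/r^2=\delta^{2s-4}\le1$, and undo the rescalings. For the function $\tilde f$, every point of the square is then served at accuracy $O(\epsilon)$ by one of
$$O\big(r^{-3}(r^2/\epsilon)^{5/4}\big)=O\big(r^{-1/2}\epsilon^{-5/4}\big)=O\big(\epsilon^{-1-1/s}\big)$$
ellipses. Lemma 9 orders them into a list within $O(\epsilon)$ of $f$ on the square, and Proposition 1(2) turns that list into a network. ∎
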